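# Group identification under group queries within a factor $(1+o(1))\ln M$ of optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group identification under group queries, an algorithm must find the group of an unknown object, one of $M$, without choosing its own questions. It names a group of queries, and a user picks a random unanswered query from that group. Bellala, Bhavnani and Scott gave an exact formula for the expected number of queries in this model and derived a greedy algorithm from it, with no performance guarantee. We give a randomized polynomial-time algorithm that is within a factor $\ln M+O((\ln M)^{3/4})$ of optimal, for every prior, every grouping and all user selection probabilities. The leading constant is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also obtain the factor $(1+\varepsilon)\ln M+O_\varepsilon(1)$ when the user's order within each query group has an arbitrary distribution.

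## 1 Introduction

A first responder facing a toxic exposure often needs only the class of the chemical. The responder may also find it easier to be prompted with a category of symptoms than with one particular symptom. Bellala, Bhavnani and Scott [1] modeled this by partitioning both the objects and the queries into groups. The algorithm suggests a query group, the user selects and answers a query in it, and this continues until the group of the object is known.

Their most general result [1, Theorem 6] concerns the number $K$ of queries used by a decision tree. It can be written as
$$\mathbb E[K]=H(\Pi_{\mathbf y})+\sum_{a\text{ internal}}\Pr(\text{reach }a)\,(1-I_a).$$
Here $H(\Pi_{\mathbf y})$ is the entropy of the object group, and $I_a$ is the information about that group expected from the user's next query, both in bits. Their algorithm GIGQSA maximizes $I_a$ at each node. The formula does not bound the distance of this tree from the optimum, and performance guarantees were left as future work.

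We determine the best guarantee attainable in polynomial time, up to lower-order terms. The difficulty specific to group queries is that the user samples without replacement. An uninformative query can therefore make its group more valuable, and deciding how long to stay with a group is a stopping problem with exponentially many states.

First, we replace $I_a$ by a new measure of gain. Every tree that identifies the group collects nearly one unit of gain, even when the query groups are evaluated separately. Second, we assign to each query group its best ratio of gain to queries, and show that this index can be approximated efficiently. Third, we prove that following the best index costs at most $(1+o(1))\ln M$ times the optimum.

### 1.1 Prior and related work

The guarantees we know of concern algorithms that choose individual queries. For object identification, logarithmic bounds go back to Kosaraju, Przytycka and Borgstrom [2] and to Dasgupta [3]. For arbitrary priors, Zhuo and Nagarajan [4] obtained the factor $8(1+\ln M)$, also allowing costs and multiway answers.

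For group identification, bounds logarithmic in $1/\min_i\pi_i$ were stated by Golovin, Krause and Ray [5] and in the journal version of [1]. A gap in the underlying theorem was noted in [6], and [7] gives a valid replacement. Cicalese, Laber and Saettler [8] proved a factor $O(\log M)$. It is shown in [5] that information gain can lose a factor $\Omega(M/\log M)$.

The closest model to ours is that of Szyfelbein and Dereniowski [9]. They obtain $O(\log M)$ for object identification with a uniform prior under in-forest precedence constraints, which covers a user who follows a known, fixed order in each group. We know of no earlier guarantee for the random user of [1].

Several of our tools are borrowed:

- The index is of Gittins' type [10]. Such indices were combined with greedy algorithms in [11].
- Counting eliminated objects, and comparing with a truncated optimal tree, follow [4, 7].
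- The function $\Psi$ below is the extropy of Lad, Sanfilippo and Agrò [12].
- Theorem 3 uses the shifting technique [13].
- Lemma 4 is a version of recursive multilevel Monte Carlo [14, 15], for which we claim no novelty.

### 1.2 Notation

The set $\Theta$ of $M\ge2$ objects has a positive rational prior $\Pi$ and is partitioned into groups $\Theta^1,\dots,\Theta^m$. The $N$ binary queries are partitioned into groups $Q^1,\dots,Q^n$. Objects in different groups differ on some query.

We describe the user by random orderings $\sigma_j$ of the sets $Q^j$, independent of one another and of the unknown object $\theta$. The $t$-th suggestion of $Q^j$ produces the $t$-th query of $\sigma_j$.

- A **standard user** is the user of [1]. Each unanswered $q\in Q^j$ is picked with probability proportional to a given rational $p_j(q)>0$. Equivalently, $\sigma_j$ sorts independent exponential variables with rates $p_j(q)$. Conditioning on a prefix, or deleting a fixed set of queries, leaves a standard ordering of the other queries.
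- For a **general user**, each $\sigma_j$ has an arbitrary distribution. The algorithm can sample the next entry of $\sigma_j$ given any prefix.

Let $\mathrm{OPT}$ be the least value of $\mathbb E[K]$ over all trees that identify the group, for the given user. A tree may be exponentially large, so an algorithm computes only the path that is actually followed. Sampling from a rational distribution is treated as a primitive operation.

A node $a$ is a history of queries and answers. The objects consistent with it form $\Theta_a$, and $P_a$ is $\Pi$ conditioned on $\Theta_a$. The node is *pure* if $\Theta_a$ lies in one group. Given $a$, the object has law $P_a$, and it and the unseen parts of the orderings are mutually independent.

For a set $S$ of queries, the *cell* $[\theta]_S$ consists of the objects under consideration that agree with $\theta$ on $S$. An *ordinary tree* has a single query at each internal node, repeats no query on a path, and may have impure leaves. Throughout, $k\ge10$ is an integer and $\varepsilon=1/k$.

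## 2 A cross-entropy bound for decision trees

We begin with an inequality that involves neither object groups nor a user. Let $P$ and $\nu$ be distributions on the objects, let $T$ be an ordinary tree, and partition the queries into *blocks* in any way. For a node $v$ of $T$:

- $\pi_v$ is the $P$-probability of reaching $v$;
- $S_i(v)$ is the set of queries of block $i$ answered on the path to $v$;
- $u_i(v)$ is the $\nu$-probability of agreeing with that path on $S_i(v)$.

**Definition 1.** The *deficiency* of a leaf $\ell$ is $\delta_\ell=\max\{0,\,1-\sum_i(1-u_i(\ell))\}$.

By the union bound, $\delta_\ell=0$ whenever $\ell$ is reached with $\nu$-probability zero.

**Theorem 1.** *Let $\gamma(\theta,S)=\min\{5,-\ln\nu([\theta]_S)\}$. Then*
$$\sum_\ell\pi_\ell\sum_i\mathbb E_{\theta\sim P}\,\gamma(\theta,S_i(\ell))\ \ge\ 1-\sum_\ell\pi_\ell\delta_\ell .$$

*Proof.* See Appendix I. ∎

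Note that $\theta$ is drawn independently of $\ell$. Each block is thus credited only with what it would achieve if it were asked immediately, without the answers that led the tree to it. The constant $1$ on the right becomes the leading constant of our guarantee.

## 3 Group identification

We now choose $\nu$ so that Theorem 1 measures progress toward the group of the object.

**Definition 2.** An impure node $a$ has *leader* $y$ if $P_a(\Theta^y)\ge1-\varepsilon^2$. In that case $\nu_a$ is the uniform distribution on $\Theta_a\setminus\Theta^y$. If $a$ has no leader, then $\nu_a=P_a$.

For a nonempty set $C$ of objects, let
$$\Psi(C)=-\sum_y t_y\ln t_y,\qquad t_y=1-\Pi(\Theta^y\mid C).$$
Since $-t\ln t\le1-t$, we have $0\le\Psi\le1$.

**Definition 3.** The *gain* of a set $S$ of queries at an impure node $a$ is
$$F_a(S)=\mathbb E_{\theta\sim P_a}\,g_a(\theta,S)+k^3J_a(S),$$
where cells are taken in $\Theta_a$ and
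$$g_a(\theta,S)=\min\{5,-\ln\nu_a([\theta]_S)\},\qquad J_a(S)=\Psi(\Theta_a)-\mathbb E_{\theta\sim P_a}\Psi([\theta]_S).$$

Let $D_S$ denote the relative entropy, in nats, between the distributions induced on the cells of $S$. Bayes' rule gives
$$J_a(S)=\sum_y\bigl(1-P_a(\Theta^y)\bigr)\,D_S\bigl(P_a(\,\cdot\mid\theta\notin\Theta^y)\,\big\|\,P_a\bigr).\tag{1}$$
Hence $J_a\ge0$, and $F_a$ is nondecreasing in $S$. Also $F_a(\emptyset)=0$ and $F_a\le5+k^3$.

**Theorem 2.** *Let $T$ be an ordinary tree started at an impure node $a$, and take $P=P_a$. Let $\omega$ be the probability that $T$ ends at an impure leaf. For every partition of the queries into blocks,*
$$\sum_\ell\pi_\ell\sum_iF_a(S_i(\ell))\ge1-\omega-\varepsilon .$$

*Proof.* Apply Theorem 1 with $\nu=\nu_a$. If $a$ has leader $y$, then pure leaves of group $y$ have deficiency zero. The other leaves have total probability at most $\omega+\varepsilon^2$, and the claim follows.

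Suppose $a$ has no leader. Let $\ell$ be a pure leaf of group $y$ with $\pi_\ell>0$ and $\delta_\ell>0$. Let $e_i=1-u_i(\ell)$, which is the $P_a$-probability of disagreeing with the path on $S_i(\ell)$. Let $e_i'$ be the same probability conditioned on $\theta\notin\Theta^y$. Then $\sum_ie_i=1-\delta_\ell$, while purity gives $\sum_ie'_i\ge1$.

Use (1), data processing, and the inequality $D(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$, followed by the Euclidean triangle inequality:
$$\sum_iJ_a(S_i(\ell))\ge\varepsilon^2\sum_i\Bigl(\sqrt{e_i'}-\sqrt{e_i}\Bigr)^2\ge\varepsilon^2\bigl(1-\sqrt{1-\delta_\ell}\bigr)^2\ge\frac{\varepsilon^2\delta_\ell^2}{4}.$$
Thus $k^3\sum_iJ_a(S_i(\ell))\ge\delta_\ell^2/(4\varepsilon)\ge\delta_\ell-\varepsilon$. The second term of the gain therefore repays the deficiency of every pure leaf, up to $\varepsilon$. The impure leaves lose at most $\omega$. ∎

## 4 Group identification under group queries

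The following example shows why it is not enough to look one query ahead.

**Proposition 1.** *GIGQSA can use $\frac{M-2}{8}\,\mathrm{OPT}$ or more queries in expectation, with a uniform prior, two object groups and two query groups.*

*Proof.* Let $N\ge4$ and $\Theta=\{0,1\}\times\{1,\dots,N\}$, grouped by the first coordinate. Let $q$ and $q'$ ask whether the first coordinate is $0$ and $1$, respectively. Let $r_i$ ask whether the second coordinate is $i$. Take $Q^1=\{q,r_1\}$ with $p_1(q)=1/N$ and $p_1(r_1)=1-1/N$. Take $Q^2=\{q',r_2,\dots,r_{N-2}\}$ with equal probabilities. Then $\mathrm{OPT}\le2$.

At each impure node, $q$ and $q'$ carry one bit about the group and the $r_i$ carry none. So GIGQSA suggests $Q^2$ until $q'$ appears, which takes $(N-1)/2$ queries on average. ∎

We therefore evaluate whole sequences of suggestions.

**Definition 4.** A *run* at node $a$ chooses a query group $j$ that has unanswered queries and suggests it $\tau\ge1$ times. Here $\tau$ is a stopping time that depends on which queries the user picks, but not on their answers. The set obtained is denoted $\sigma_j[\tau]$. If the group is exhausted, further suggestions do nothing but still count toward $\tau$. Both $j$ and $\tau$ may be randomized.

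To make runs computable, we allow stopping only at a few checkpoints. For a standard user, the *schedules* are the sets
$$\Gamma_b=\bigl\{\min(N,\lfloor2^b(1+\varepsilon)^i\rfloor):0\le i\le k^2\bigr\},\qquad b=0,\dots,\lfloor\log_2N\rfloor .$$
For a general user there is a single schedule, $\{\min(N,\lfloor(1+\varepsilon)^i\rfloor):i\ge0\}$. Let $D$ be the largest size of a schedule. Then $D\le k^2+1$ for a standard user, and $D\le k\log_2N+2$ for a general user.

**Definition 5.** The *index* $R(a)$ is the maximum of $\mathbb E F_a(\sigma_j[\tau])/\mathbb E\tau$ over all runs in which $\tau$ takes its values in one schedule.

The next result takes the place of the entropy lower bound of [1].

**Theorem 3.** *Suppose a strategy started at an impure node $a$ asks $K'$ further queries and stops at an impure node with probability $\omega$. Then*
$$\mathbb E[K']\ \ge\ \frac{1-\omega-\varepsilon}{(1+\varepsilon)(1+2\varepsilon)\,R(a)} .$$

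*Proof.* See Appendix I. ∎

Applying this to a strategy that exhausts all the queries gives $R(a)\ge1/(2N)$. Our algorithm repeatedly performs a run that nearly attains the index.

> **Algorithm 1: Group Index Algorithm (GIA)**
>
> **Initialization:** let $a$ be the root.
>
> **While** $a$ is impure:
> 1. Form $\nu_a$ and $F_a$.
> 2. By the method of Appendix II, perform a randomized run with $\mathbb EF_a(\sigma_j[\tau])\ge(1-\varepsilon)R(a)\,\mathbb E\tau$.
> 3. Replace $a$ by the node reached.

**Theorem 4 (main theorem).** *GIA always identifies the group. With absolute implied constants, it satisfies*
$$\mathbb E[K]\le\bigl[(1+O(\varepsilon))\ln M+O(\varepsilon^{-3})\bigr]\,\mathrm{OPT}.$$
*Its running time is a polynomial in the input size multiplied by $2^{O(1/\varepsilon^2)}$ for a standard user, and by $(2N)^{O(1/\varepsilon)}$ for a general user.*

*Proof.* See Appendix I. ∎

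**Corollary 1.** *In the model of [1], there is a randomized polynomial-time algorithm with*
$$\mathbb E[K]\le\bigl(\ln M+O((\ln M)^{3/4})\bigr)\,\mathrm{OPT}.$$

*Proof.* Take $k=\max\{10,\lceil(\ln M)^{1/4}\rceil\}$, so that $2^{O(k^2)}=2^{O(\sqrt{\ln M})}$. ∎

The factor does not depend on $N$, the prior, or the selection probabilities. Taking singleton object groups, singleton query groups, or both gives the other three noiseless problems of [1]. The usual reduction from set cover shows that the leading constant cannot be lowered.

**Proposition 2.** *Fix $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the factor $(1-\eta)\ln M$ for all large $M$.*

*Proof.* Dinur and Steurer [16] proved that, for each fixed $\eta'>0$, set cover on a universe $U$ is NP-hard to approximate within $(1-\eta')\ln|U|$. Let $U$ be one object group. Let a new object $\theta_0$, with prior $1-1/M$, be the other. Make each set a query in a group of its own.

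Then $\mathrm{OPT}$ is at most the minimum cover size. The queries asked when $\theta=\theta_0$ form a cover, of expected size at most $\mathbb E[K]/(1-1/M)$. Markov's inequality and repetition now give the claim. ∎

### 4.1 A one-step rule for uniform users

The experiments of [1] take each $p_j$ to be uniform. In that case simulation can be avoided, at the price of a factor two.

**Theorem 5.** *Suppose every $p_j$ is uniform, and take $k$ as in Corollary 1. Consider the deterministic rule that suggests the group whose unanswered queries have the largest average value of $F_a(\{q\})$. It satisfies $\mathbb E[K]\le(2\ln M+O((\ln M)^{3/4}))\,\mathrm{OPT}$.*

*Proof.* See Appendix I. ∎

## 5 Conclusions and Future work

Group identification under group queries can be approximated within $(1+o(1))\ln M$, so leaving the choice of query to the user does not raise the approximation threshold above that of set cover. The result is theoretical. The constants in GIA are large, and we have not evaluated it on data.

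We do not know whether the term $(\ln M)^{3/4}$ can be replaced by a constant. It would also be useful to treat users whose choices depend on the unknown object or are correlated across query groups.

## Appendix I - Proofs

### Proof of Theorem 1

**Edge lengths.** Work down from the root. If $w$ is a child of $v$ and the query at $v$ is in block $i$, give the edge into $w$ the length
$$\lambda_w=\min\{4\ln2,\ \ln(u_i(v)/u_i(w))\}.$$
Let $\Lambda(w)$ be the length of the path to $w$. As soon as $\Lambda(w)\ge2$, make $w$ a leaf and call it *long*. The remaining leaves are original leaves, which we call *short*.

Since $4\ln2>2$, no edge above an internal node or a short leaf is capped. In particular, all $u_i$ are positive at such nodes. Every node has $\Lambda<2+4\ln2<5$.

Pruning can only lower the left side of the theorem. Put $G(\theta,\ell)=\sum_i\gamma(\theta,S_i(\ell))$. It suffices to show that, in the pruned tree,
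$$W:=\sum_\ell\pi_\ell\,\mathbb E_\theta G(\theta,\ell)+\sum_{\ell\text{ short}}\pi_\ell\delta_\ell\ \ge1.$$

For siblings $l,r$ and numbers $A,B\ge0$ with $A+B>0$, we have
$$A\lambda_l+B\lambda_r\ge4\ln2\cdot\frac{AB}{A+B}.\tag{2}$$
This is clear if either length is capped. Otherwise $e^{-\lambda_l}+e^{-\lambda_r}=1$. Then (2) follows from Gibbs' inequality and the standard bound $-x\ln x-(1-x)\ln(1-x)\ge4\ln2\cdot x(1-x)$.

**Two bounds for a leaf.** Fix a leaf $\ell$ with $\pi_\ell>0$. Let $\mathrm{on}(\ell)$ be the non-root nodes on its path, and let $\mathrm{off}(\ell)$ be their siblings. Each object $\theta$ reaches exactly one node $w(\theta)$ of $\mathrm{off}(\ell)\cup\{\ell\}$.

We have $\nu([\theta]_{S_i(\ell)})\le u_i(w(\theta))$. Since $\Lambda<5$, it follows that $\gamma(\theta,S_i(\ell))$ is at least the total length of the block-$i$ edges on the path to $w(\theta)$. So $G(\theta,\ell)\ge\Lambda(w(\theta))$, and
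$$\mathbb E_\theta G(\theta,\ell)\ge\sum_{w\in\mathrm{off}(\ell)}\pi_w\lambda_w+\sum_{w\in\mathrm{on}(\ell)}\pi_w\lambda_w.\tag{3}$$

Let $\phi(p)=\min\{2,1+\ln(1/p)\}$. The second bound is
$$\mathbb E_\theta G(\theta,\ell)+\delta_\ell\mathbf 1[\ell\text{ short}]\ge\sum_{w\in\mathrm{off}(\ell)}\pi_w\lambda_w+\pi_\ell\phi(\pi_\ell).\tag{4}$$
For a long leaf this follows from $G(\theta,\ell)\ge\Lambda(w(\theta))$.

For a short leaf, write $u_i=u_i(\ell)$ and $u=\min_iu_i>e^{-2}$. The cell $[\theta]_{S_i(\ell)}$ either is the cell of the path or is disjoint from it. Using $-\ln x\ge1-x$, we get $\gamma(\theta,S_i(\ell))\ge\min\{u,1-u_i\}$. Hence, for any block $i_0$,
$$\sum_{i\ne i_0}\gamma(\theta,S_i(\ell))\ge\min\Bigl\{u,\sum_{i\ne i_0}(1-u_i)\Bigr\}\ge\min\{u,u_{i_0}-\delta_\ell\}\ge u-\delta_\ell .$$
If $w(\theta)\ne\ell$, let $i_0$ be the block of the edge into $w(\theta)$. This block contributes at least $\lambda_{w(\theta)}$. If $w(\theta)=\ell$, choose $i_0$ with $u_{i_0}=u$. This block contributes $\ln(1/u)$. Now (4) follows from $u+p\ln(1/u)\ge p+p\ln(1/p)$ with $p=\pi_\ell$.

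**Summing over leaves.** Choose a set $Z$ of leaves. Use (3) for the leaves in $Z$ and (4) for the others. Let $z_w$ be the total probability of the leaves of $Z$ in the subtree at $w$. For siblings $l,r$, the resulting coefficients of $\lambda_l$ and $\lambda_r$ are
$$A=\pi_l(\pi_r+z_l),\qquad B=\pi_r(\pi_l+z_r).$$
Expanding gives
$$2AB-(A+B)(\pi_l\pi_r+z_lz_r)=(\pi_lz_l+\pi_rz_r)(\pi_l\pi_r-z_lz_r)\ge0 .$$
By (2), these two edges contribute at least $2\ln2\,(\pi_l\pi_r+z_lz_r)$. This also holds when $A+B=0$.

Each pair of distinct leaves separates at exactly one node. With $s=\sum_\ell\pi_\ell^2$, we obtain
$$W\ge\sum_{\ell\notin Z}\pi_\ell^2\phi(\pi_\ell)+\ln2\,\Bigl[1-s+\Bigl(\sum_{\ell\in Z}\pi_\ell\Bigr)^2-\sum_{\ell\in Z}\pi_\ell^2\Bigr].\tag{5}$$

**Choosing $Z$.** Let $p=\max_\ell\pi_\ell$, and suppose first that $p\le4/9$.

- If $s\le0.275$, let $Z$ contain all leaves. Then $W\ge2\ln2\cdot0.725>1$.
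- If $s>0.275$, let $Z=\emptyset$. Then $W\ge\ln2+s(1+\ln\frac98)\ge0.693+1.117s>1$.

Now suppose $p>4/9$. Put $s'=s-p^2$ and $W_0=p^2(1+\ln\frac1p)+(1-p^2)\ln2$. Fix a heaviest leaf. Every other leaf has probability at most $1/2$, so $Z=\emptyset$ gives $W\ge W_0+s'$. Taking $Z$ to be all the other leaves gives $W\ge W_0+((1-p)^2-2s')\ln2$.

Use the first bound if $s'\ge0.29(1-p)^2$, and the second otherwise. Since $0.42\ln2>0.29$, both cases yield $W\ge W_0+0.29(1-p)^2$. This settles $p=1$. For $p<1$, the inequality $1-\ln2<0.307$ gives
$$W-1\ge(1-p)\Bigl[p\cdot\frac{p\ln(1/p)}{1-p}-0.597p-0.017\Bigr].$$
The fraction is increasing in $p$ and exceeds $0.648$ at $p=4/9$. So the bracket is at least $0.051p-0.017>0$. ∎

### Proof of Theorem 3

We may assume that the strategy is deterministic. Write $\sigma_j$ for the unseen part of the $j$-th ordering, and $\tau_j$ for the number of times the strategy suggests $Q^j$. Given the object and the other orderings, the event $\{\tau_j>t\}$ depends only on the first $t$ entries of $\sigma_j$. Given all the orderings, the strategy is an ordinary tree, so Theorem 2 applies to it.

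**General users.** Use the query groups as blocks and average over the orderings. This gives
$$\sum_j\mathbb EF_a(\sigma_j[\tau_j])\ge1-\omega-\varepsilon.$$
Condition on the object and on the orderings other than $\sigma_j$. Then $\tau_j$ is either identically zero or defines a run. Rounding it up to the next checkpoint multiplies it by at most $1+\varepsilon$ and does not decrease the gain. Hence $\mathbb EF_a(\sigma_j[\tau_j])\le(1+\varepsilon)R(a)\,\mathbb E\tau_j$. Summing over $j$ proves the claim.

**Standard users.** Draw $\xi$ uniformly from $\{0,\dots,k-1\}$. Put $s_0=0$, and $s_i=2^{\xi+(i-1)k}$ for $i\ge1$. Block $(j,i)$ consists of the queries in positions $s_i+1,\dots,s_{i+1}$ of $\sigma_j$. Let $S_{ji}$ be the part of this block that the strategy asks. Theorem 2 gives
$$\sum_{j,i}\mathbb EF_a(S_{ji})\ge1-\omega-\varepsilon .\tag{6}$$

Fix $j$ and $i$. Condition on $\xi$, the object, the other orderings, and the first $s_i$ entries of $\sigma_j$. Call the set of these entries $C$. The conditioning determines whether $\tau_j>s_i$. Suppose that it is, and put $\tau^*=\min(\tau_j,s_{i+1})$.

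We may generate the rest of $\sigma_j$ by drawing a fresh ordering $\sigma'$ of all the queries of $Q^j$ unanswered at $a$, and then deleting $C$. The first $t$ entries of $\sigma'$ include the first $t-s_i$ entries that survive this deletion. Therefore $\tau^*$ is a stopping time for $\sigma'$, and $\sigma'[\tau^*]\supseteq S_{ji}$.

The values of $\tau^*$ are at most $N$ and lie in a single interval $[2^b,2^{b+k}]$. Since $(1+\varepsilon)^{k^2}\ge2^k$, they can be rounded up into $\Gamma_b$ within a factor $1+\varepsilon$. Thus
$$\mathbb EF_a(S_{ji})\le(1+\varepsilon)R(a)\,\mathbb E\bigl[\min(\tau_j,s_{i+1})\mathbf 1[\tau_j>s_i]\bigr].$$
Summed over $i$, the quantity inside the expectation equals $\tau_j+\sum_{i\ge1}s_i\mathbf 1[s_i<\tau_j]$. Each power of two is one of the $s_i$ with probability $\varepsilon$, independently of $\tau_j$. The powers of two below $\tau_j$ sum to at most $2\tau_j$. So the sum has expectation at most $(1+2\varepsilon)\mathbb E\tau_j$. Together with (6), this proves the theorem. ∎

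### Proof of Theorem 4

Each run answers at least one new query, so GIA reaches a pure node within $N$ runs. Lemma 3 in Appendix II implements step 2 and gives the running time. For the guarantee, apply Lemma 1 below with
$$x(a)=\frac1{(1+\varepsilon)(1+2\varepsilon)R(a)},\qquad\kappa=\frac{(1+\varepsilon)(1+2\varepsilon)}{1-\varepsilon}.$$
Its two hypotheses are Theorem 3 and step 2 of the algorithm. ∎

**Lemma 1.** *Let $L=\ln M+5$. Suppose an algorithm performs runs until it reaches a pure node. Suppose also that each impure node $a$ has a price $x(a)>0$ such that:*

*(i) every strategy from $a$ satisfies $\mathbb E[K']\ge x(a)(1-\omega-\varepsilon)$, with $K'$ and $\omega$ as in Theorem 3;*

*(ii) the run performed at $a$ satisfies $\mathbb E\tau\le\kappa\,x(a)\,\mathbb EF_a(\sigma_j[\tau])$.*

*Then*
$$\mathbb E[K]\le\kappa\,\frac{1+\varepsilon}{1-\varepsilon}\,\bigl[(1+15\varepsilon)L+15k^3\bigr]\,\mathrm{OPT}.$$

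*Proof.* Let $\mathcal F_t$ be the history before run $t$, let $a_t$ be the node at that time, and let $S_t$ be the set asked in the run. Put
$$x_t=x(a_t),\qquad g_t=g_{a_t}(\theta,S_t),\qquad J_t=\mathbb E[\Psi(\Theta_{a_t})-\Psi(\Theta_{a_{t+1}})\mid\mathcal F_t]\ge0 .$$
All three are taken to be zero after termination. Since $g_t$ depends on $\theta$ only through its cell, it is $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the set $S_t$ is independent of $\theta$. So (ii) gives
$$\mathbb E[K]\le\kappa\,\mathbb E\sum_tx_t(g_t+k^3J_t).\tag{7}$$

**Comparison with the optimum.** Let $Y$ be the number of queries that an optimal tree uses on the same object and the same orderings. Then $\mathbb EY=\mathrm{OPT}$. From $a_t$ we can simulate the first $\lfloor s\rfloor$ queries of that tree, replaying at no cost those already answered. By (i),
$$\mathbb E[\min(Y,s)\mid\mathcal F_t]\ge x_t\bigl(1-\varepsilon-V_t(s)\bigr),\qquad V_t(s):=\Pr(Y>s\mid\mathcal F_t).\tag{8}$$

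Taking $s=x_t/2$ gives $V_t(x_t/2)\ge2/5$ before termination. Let $X=\max_tx_t$. Stopping at the first $t$ with $x_t>z$ shows that $\Pr(X>z)\le\frac52\Pr(Y>z/2)$. Hence
$$\mathbb EX\le5\,\mathrm{OPT}.\tag{9}$$
Next take $s=kx_t$ in (8), and use $sV_t(s)\le\mathbb E[\min(Y,s)\mid\mathcal F_t]$. This gives
$$x_t\le\frac{1+\varepsilon}{1-\varepsilon}\int_0^{kx_t}V_t(z)\,dz .\tag{10}$$

**The terms $J_t$.** Because $0\le\Psi\le1$, the sum of the $J_t$ from any stopping time onward has conditional expectation at most $1$. Start at the first $t$ with $x_t>z$ and integrate over $z$:
$$\mathbb E\sum_tx_tJ_t\le\int_0^\infty\Pr(X>z)\,dz\le5\,\mathrm{OPT}.\tag{11}$$

**The terms $g_t$.** Fix $z>0$, and let $T_z$ be the first $t$ with $kx_t>z$. On the event $\{T_z<\infty\}$, let $\mathbb E'$ denote expectation given $\mathcal F_{T_z}$, and put $G=\sum_{t\ge T_z}g_t$. By Lemma 2 below,
$$\mathbb E'(G-L)^+\le\beta:=1+2\varepsilon^2L.$$
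The measurability of $g_t$ gives
$$\mathbb E'\sum_{t\ge T_z}V_{t+1}(z)g_t=\mathbb E'\bigl[G\,\mathbf 1[Y>z]\bigr]\le L\,V_{T_z}(z)+\beta .$$
The martingale $V_t(z)$ lies in $[0,1]$, so its squared increments have expected sum at most $1/4$. Also $g_t^2\le5g_t$ and $\beta\le L$. By the Cauchy–Schwarz inequality,
$$\mathbb E'\sum_{t\ge T_z}\bigl(V_t(z)-V_{t+1}(z)\bigr)g_t\le\tfrac12\sqrt{5(L+\beta)}\le2\sqrt L .$$
Adding the last two bounds and taking expectations,
$$\mathbb E\sum_{t\ge T_z}V_t(z)g_t\le L\Pr(Y>z)+(\beta+2\sqrt L)\Pr(kX>z).$$
Integrate over $z$, and use (9) and (10):
$$\mathbb E\sum_tx_tg_t\le\frac{1+\varepsilon}{1-\varepsilon}\bigl[L+5k(\beta+2\sqrt L)\bigr]\mathrm{OPT}.$$
Since $2k\sqrt L\le\varepsilon L+k^3$, we have $k(\beta+2\sqrt L)\le3\varepsilon L+2k^3$. Substituting this bound and (11) into (7) completes the proof. ∎

**Lemma 2.** *Start at any impure node and perform runs until a pure node is reached. Then $G=\sum_tg_t$ satisfies $\mathbb E(G-L)^+\le1+2\varepsilon^2L$.*

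*Proof.* Consider only the nodes at which runs begin. Let $G_0$ be the part of $G$ earned from nodes without a leader, and $G_y$ the part earned from nodes with leader $y$.

First, $G_y\le L$ for every group $y$. Indeed, $|\Theta_{a_t}\setminus\Theta^y|$ never increases, and it is positive until termination. A run with leader $y$ multiplies it by at most $e^{-g_t}$, and the last run earns at most $5$.

Second, call a leader *false* if it is not the group of $\theta$. Stopping when $y$ first leads gives
$$\Pr(y\text{ ever leads},\ \theta\notin\Theta^y)\le\frac{\varepsilon^2}{1-\varepsilon^2}\Pr(\theta\in\Theta^y).$$
So the number $N_{\rm f}$ of distinct false leaders has mean at most $2\varepsilon^2$.

Third, let $y_1$ be the first leader, and let $G'=G_0+G_{y_1}$. If no leader appears, let $G'=G_0$. Write $G'_t$ for the part of $G'$ earned before run $t$. Put $n_t=|\Theta_{a_t}|$ before the first leader appears, and $n_t=|\Theta_{a_t}\setminus\Theta^{y_1}|$ from then on. We claim that $n_te^{G'_t}$ is a supermartingale.

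- At a node without a leader, condition on $S_t$. A cell $C$ occurs with probability $P_{a_t}(C)$, and then $e^{g_t}\le1/P_{a_t}(C)$. The counts of the cells sum to $n_t$.
- At a node with leader $y_1$, we have $n_{t+1}e^{g_t}\le n_t$.
- At a node with another leader, $G'_t$ is unchanged and $n_t$ does not increase.

The change in the definition of $n_t$ only lowers it, so the claim holds.

Now $n_0\le M$, and $n_t\ge1$ at the start of every run. If $G'>L+z$, then the supermartingale exceeds $Me^z$ at the start of the last run. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-z}$. Hence $\mathbb E(G'-L)^+\le1$.

At most one leader is not false, so $G\le G'+LN_{\rm f}$. The lemma follows. ∎

### Proof of Theorem 5

Let $\bar F(a)$ be the largest of the averages at $a$. Consider a deterministic strategy from $a$ that suggests $Q^j$ a total of $\tau_j$ times. Suppose $Q^j$ has $N_j$ unanswered queries, and let $q$ be one of them.

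Condition on the object and on all the orderings with $q$ removed. The position $i$ of $q$ is then uniform on $\{1,\dots,N_j\}$. Let $t$ be the value of $\tau_j$ when $q$ is placed last. Then $q$ is asked exactly when $i\le t$, and $\tau_j\ge\min(i,t)$. The mean of $\min(i,t)$ is at least $t/2$. Hence $\Pr(q\text{ is asked})\le2\,\mathbb E\tau_j/N_j$.

Theorem 2 with singleton blocks now gives
$$1-\omega-\varepsilon\le\sum_q\Pr(q\text{ is asked})\,F_a(\{q\})\le2\bar F(a)\,\mathbb E[K'].$$
Apply Lemma 1 with runs of length one, $x(a)=1/(2\bar F(a))$ and $\kappa=2$. ∎

## Appendix II

### Index calculation by simulation

**Lemma 3.** *Step 2 of GIA can be implemented in time $576^D$ times a polynomial in $k$ and the input size.*

*Proof.* Put $B=5+k^3$ and $\Delta=\varepsilon/(20N^2)$. Evaluating logarithms to sufficient precision gives a polynomial-time computable function $\tilde F$ with $F_a\le\tilde F\le\min(B,F_a+\Delta)$.

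For each available query group $j$, each schedule $\Gamma$, and each multiple $\lambda\in[0,B]$ of $\Delta$, consider the stopping problem
$$U(j,\Gamma,\lambda)=\max_{\tau\in\Gamma}\ \mathbb E\bigl[\tilde F(\sigma_j[\tau])-\lambda\tau\bigr].$$
Estimate all these values by simulation. Among the triples whose estimate is at least $-\Delta$, choose one with the largest $\lambda$. If there is none, choose any triple. Then suggest that group to the actual user. At each checkpoint before the last, stop if the current payoff is at least an estimate of the optimal continuation value.

All payoffs lie in $[-NB,B]$. Rescale them to $[0,1]$, apply Lemma 4 below, and take medians of independent repetitions. Within the stated time, all estimates are then accurate to $\Delta$, except with total probability at most $\varepsilon/(8N^2B)$.

Consider first an idealized procedure in which every inaccurate estimate is replaced by the true value. The largest grid point not exceeding $R(a)$ has $U\ge0$ for some $j$ and $\Gamma$. So the chosen triple has $\lambda\ge R(a)-\Delta$ and $U\ge-2\Delta$. Each stopping decision loses at most $\Delta$ in optimal value, and replacing $\tilde F$ by $F_a$ loses at most another $\Delta$. Since $D\le N$ and $\tau\le N$,
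$$\mathbb E\bigl[F_a(\sigma_j[\tau])-R(a)\tau\bigr]\ge-(3+D+N)\Delta\ge-\frac{\varepsilon}{4N}.$$

The variable inside this expectation lies in $[-NB,B]$. The actual procedure differs from the idealized one with probability at most $\varepsilon/(8N^2B)$, so it loses at most a further $\varepsilon/(4N)$. Finally, $\varepsilon/(2N)\le\varepsilon R(a)\,\mathbb E\tau$, because $R(a)\ge1/(2N)$ and $\tau\ge1$. ∎

**Lemma 4.** *Consider a stopping problem with payoffs $Z_1,\dots,Z_D\in[0,1]$, in which the next stage can be sampled from any history. Let $C_d$ be the optimal value of continuing from a given history at stage $d$, where $0\le d<D$. For each integer $l\ge1$, one can estimate $C_d$ with mean squared error at most $4^{-l}$, using at most $576^{D-d}16^l$ sampled stages.*

*Proof.* The optimal values satisfy $U_D=Z_D$ and $U_d=\max(Z_d,C_d)$, where $C_d$ is the conditional mean of $U_{d+1}$. We define estimators by backward induction on $d$. Put $\hat U_{d,0}=0$. For $l\ge1$, put $\hat U_{D,l}=Z_D$, and $\hat U_{d,l}=\max(Z_d,\hat C_{d,l})$ for $1\le d<D$.

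To form $\hat C_{d,l}$, do the following for each $i=1,\dots,l+1$. Draw $n_i=6\cdot8^{l+1-i}$ independent next stages, and average $\hat U_{d+1,i}-\hat U_{d+1,i-1}$ over them, with fresh randomness in every recursive call. Then add the $l+1$ averages.

By induction, $\hat U_{d+1,i}$ has root mean squared error at most $2^{-i}$. The expectations of the averages telescope, so the squared bias is at most $4^{-l-1}$. Each level-$i$ difference has second moment at most $9\cdot4^{-i}$. So the variance is at most $\sum_i9\cdot4^{-i}/n_i\le3\cdot4^{-l-1}$, and the mean squared error is at most $4^{-l}$.

The number of sampled stages is at most
$$\sum_{i=1}^{l+1}n_i\cdot3\cdot576^{D-d-1}16^i\le576^{D-d}16^l.\qquad∎$$
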